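# When Do Personalized Promotions Make Prices Hard to Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer personalizes prices and promotions while learning a multinomial logit demand model whose coefficients are linear in customer features. Existing regret guarantees for this problem are of order $\sqrt T$. We ask when that rate is necessary and whether promotions affect the answer. We give an exact criterion for every bounded context distribution and almost every parameter. For each product, set aside a basis of the contexts where it is optimally promoted and a basis of those where it is not. If this can be done so that the remaining contexts still span the feature space, Thompson Sampling has local Bayesian regret $O(\log^2T)$. Otherwise every policy has regret $\Omega(\sqrt T)$. With finitely many contexts the optimal rates are exactly $\Theta(\log T)$ and $\Theta(\sqrt T)$, Thompson Sampling attains both, and we determine which prices in which segments bear the cost. Promotions can raise the rate even when the retailer is told the optimal ones. The key step is that optimal logit prices in distinct contexts are algebraically independent, which we derive from Ax's theorem.

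**Keywords:** Demand models, promotions, personalized pricing, Thompson sampling, identification

## 1 Introduction

A retailer that personalizes its prices creates price variation without running an experiment. If this variation reveals customers' price sensitivities, learning demand is nearly free. However, the retailer also chooses what to promote to each customer. A difference in sales between two segments may then come from their tastes, their prices, or their promotions.

Jain et al. (2024) introduced a choice model with both decisions and proved that Thompson Sampling (TS) has Bayesian regret $\widetilde O(dK\sqrt{\kappa T})$. Here $K$ is the number of products, $d$ the number of features, and $\kappa$ a curvature constant. They suspect that logarithmic regret is impossible in general. They also report a simulation with identical customers in which learning the promotion adds no visible regret. We ask what happens when customers differ: **when does personalization make prices cheap to learn, and can promotions undo that benefit?**

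As an example, consider five stores, four recurring quarters, two brands, and one display. Every demand coefficient is an unknown store effect plus an unknown quarter effect, as in Section 7.2 of Jain et al. Our results give the following optimal rates.

| Optimal use of the display | Optimal regret |
|---|---|
| Brand 1 in all five stores | $\Theta(\log T)$ |
| Brand 1 in four stores, brand 2 in one | $\Theta(\sqrt T)$ |
| Brand 1 in three stores, brand 2 in two | $\Theta(\log T)$ |

Telling the retailer which brand to display does not improve the middle rate. The seasonal promotion effects absorb all of the exceptional store's observations at its optimal prices, so nothing is left to identify its price sensitivities.

Our solution has two components. The first determines what optimal decisions reveal about demand. For arbitrary prices this is a question in linear algebra. Optimal prices, however, are functions of the very parameters being estimated, and under linear demand this always causes a collinearity. We show that optimal logit prices satisfy no polynomial identity, however many segments there are. Identification therefore reduces to a combinatorial condition on the contexts and the promotions.

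The second component is a sharper analysis of TS, together with lower bounds. The unmodified algorithm adapts to the condition without testing it.

In summary, we contribute (1) a necessary and sufficient condition for polylogarithmic regret under any bounded context distribution, (2) rates with no logarithmic slack for finitely many contexts, and (3) the exact list of product–segment pairs in which prices must be tested.

## 2 Related Literature

### 2.1 Adaptive Pricing

Table 1 lists the closest guarantees. Earlier logarithmic bounds use a known price coefficient, a well-separated demand family, or known demand at an incumbent price (Keskin and Zeevi, 2014; Qiang and Bayati, 2016). We assume none of these. The $\sqrt T$ bounds for contextual logit pricing, most recently sharpened by Zhang et al. (2026), are nearly optimal in $T$ in the worst case. We determine, up to a null set, the instances on which they can be improved.

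| Paper | Multi-product | Promotions | Price sensitivity | Regret in $T$ |
|---|---|---|---|---|
| Broder and Rusmevichientong (2012) | No | No | Unknown, no contexts | $\sqrt T$; $\log T$ if well separated |
| Javanmard and Nazerzadeh (2019), Xu and Wang (2021) | No | No | Known | $O(\log T)$ |
| Ban and Keskin (2021), Chai et al. (2024) | No | No | Unknown, contextual | $\widetilde O(\sqrt T)$ |
| Javanmard et al. (2020), Zhang et al. (2026) | Yes | No | Unknown, contextual | $\widetilde O(\sqrt T)$ |
| Jain et al. (2024) | Yes | Yes | Unknown, contextual | $\widetilde O(\sqrt T)$ |
| This paper | Yes | Yes | Unknown, contextual | Polylogarithmic or $\sqrt T$, by an exact criterion |

Table 1: Related guarantees.

### 2.2 Free Exploration and Identification

It is known that informative optimal actions make exploration cheap. Hao et al. (2020) show this for finite-action linear bandits whose optimal arms span the feature space. Bastani et al. (2021) and Slivkins et al. (2025) give related conditions for greedy policies. For linear demand, Chai et al. (2024) study the design matrix at the optimal prices, which is singular, and impose a nondegeneracy assumption on it. We compute when a condition of this kind holds.

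Our lower bounds use the van Trees method (Gill and Levit, 1995) along uninformative directions, following Keskin and Zeevi (2014) and Ziemann and Sandberg (2021). Our upper bounds use the posterior symmetry of Russo and Van Roy (2014) and the elliptical potential argument (Abbasi-Yadkori et al., 2011). The link between generic determinants and disjoint bases is classical (Edmonds, 1967; Whiteley, 1988). The functions in Appendix A solve rescalings of $y'=y/(1+y)$, an equation whose independence properties go back to Rosenlicht (1974).

## 3 Choice Based Demand Model

### 3.1 Problem Formulation

We use the linear contextual model of Jain et al. (2024). In round $t$ the retailer sees a context $c_t$ in a compact set $\mathcal C\subset\mathbb R^d$. After dropping redundant features, $\mathcal C$ spans $\mathbb R^d$. The retailer chooses prices $p_t$ in a compact box $\mathcal P\subset\mathbb R^K$ and a promotion $x_t$ in a nonempty set $\mathcal X\subseteq\{0,1\}^K$.

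The parameter is $\theta=(\alpha_i,\beta_i,\gamma_i)_{i\le K}\in\mathbb R^{3dK}$. For any vector $w\in\mathbb R^d$ we write $w(c)=\langle w,c\rangle$. The mean utilities are
$$u=\Phi_c(p,x)\theta:=\big(\alpha_i(c)-\beta_i(c)p_i+\gamma_i(c)x_i\big)_{i\le K}.$$
The customer buys product $i$ with probability $\mu_i=e^{u_i}/(1+\sum_je^{u_j})$ and otherwise buys nothing. With known marginal costs $m_i$, expected profit is $R_{\theta,c}(p,x)=\sum_i(p_i-m_i)\mu_i$.

Let $\mathcal D=\{\theta:\beta_i(c)>0\text{ for all }i\text{ and }c\in\mathcal C\}$, an open convex set. For a fixed promotion, the optimal profit $V=V_c(\theta,x)$ and the optimal prices satisfy (Li and Huh, 2011; Jain et al., 2024, Lemma 1)
$$V=\sum_i\frac{e^{\alpha_i(c)+\gamma_i(c)x_i-1-\beta_i(c)(m_i+V)}}{\beta_i(c)},\qquad p_{ic}(\theta,x)=m_i+\frac1{\beta_i(c)}+V.\tag{1}$$
Both are analytic on $\mathcal D$ by the implicit function theorem. Let $V_c^*(\theta)$, $x_c^*(\theta)$ and $p_c^*(\theta)$ be the jointly optimal profit, promotion and prices, with ties broken by a fixed order on $\mathcal X$.

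We make two assumptions.

- **Prior.** The prior is supported on a compact convex set $\Theta\subset\mathcal D$ with nonempty interior, where its density lies between two positive constants. The prices in (1) belong to $\mathcal P$ for all $\theta\in\Theta$, $c$ and $x$.
- **Arrivals.** Contexts are exogenous and i.i.d. with support $\mathcal C$.

For finite $\mathcal C$, we only need exogenous arrivals whose counts $n_c(t)=\#\{s\le t:c_s=c\}$ satisfy
$$\sum_t\mathbb P\big(\min_cn_c(t)<\nu t\big)<\infty\quad\text{for some }\nu>0.\tag{2}$$
This covers recurring seasons as well as i.i.d. arrivals.

### 3.2 Firm's Goal

The regret in round $t$ is $r_t=V^*_{c_t}(\theta)-R_{\theta,c_t}(p_t,x_t)$. Different parts of $\Theta$ can have different rates, so we study the *local Bayesian regret*
$$\mathrm{Reg}_T(U)=\mathbb E\Big[\mathbf 1\{\theta\in U\}\sum_{t\le T}r_t\Big],\qquad U\subseteq\Theta.$$
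The usual Bayesian regret is $\mathrm{Reg}_T(\Theta)$. Our upper bounds concern a policy that does not know $U$. Our lower bounds hold even for policies that know $U$ and $T$.

**Problem Statement:** For almost every $\theta_0$, find the best possible growth of $\mathrm{Reg}_T(U)$ on small balls $U$ around $\theta_0$.

## 4 Solution Concept

In this section $\mathcal C$ is finite. Section 6 removes this restriction.

### 4.1 Characterizing What Optimal Decisions Reveal

Call a direction $h=(a_i,b_i,g_i)_{i\le K}$ *invisible* at $\theta$ if
$$\Phi_c\big(p_c^*(\theta),x_c^*(\theta)\big)h=0\qquad\text{for all }c\in\mathcal C.$$
A retailer who always acts optimally for $\theta$ cannot distinguish $\theta$ from $\theta+h$. We want to know whether such a direction can change a price sensitivity, that is, whether $b_i(c)\ne0$.

The answer depends on the demand family. With linear demand $\alpha(c)-\beta(c)p$ and zero cost, the optimal price is $\alpha(c)/2\beta(c)$. The direction $(\alpha,2\beta)$ is then invisible for every context set. Logit prices obey no identity of this kind.

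**Theorem 1.** *Fix a product $i$ and an assignment of promotions $\xi:\mathcal C\to\mathcal X$. For every nonzero real polynomial $Q$ in $|\mathcal C|$ variables, the analytic function*
$$\theta\mapsto Q\big((p_{ic}(\theta,\xi_c))_{c\in\mathcal C}\big)$$
*is not identically zero on $\mathcal D$.*

Proof: See Appendix A.

The number of contexts may far exceed the number of parameters, so a dimension count cannot give this result.

To state the criterion, define the advantage of promoting product $i$,
$$\Delta_i(\theta,c)=\max_{x\in\mathcal X:\,x_i=1}V_c(\theta,x)-\max_{x\in\mathcal X:\,x_i=0}V_c(\theta,x),\qquad\max\emptyset=-\infty.$$
Given $i$, $\theta$ and $S\subseteq\mathcal C$, let $S^1=\{c\in S:\Delta_i>0\}$ and $S^0=\{c\in S:\Delta_i<0\}$.

**Definition.** The set $S$ has a *spare basis* for product $i$ if $S$, $S^0$ and $S^1$ contain pairwise disjoint bases of their respective spans. The *core* $S_i$ is the union of all subsets of $\mathcal C$ that have a spare basis for $i$.

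Intuitively, one basis identifies the intercepts without promotion and another identifies them with promotion. The spare basis identifies the price sensitivities.

**Theorem 2.** *There is a nonzero analytic function $F$ on $\mathcal D$ such that, whenever $F(\theta)\ne0$:*

1. *the optimal promotion in each context is unique;*
2. *each core $S_i$ itself has a spare basis for $i$;*
3. *$c\in S_i$ if and only if $b_i(c)=0$ for every invisible direction.*

Proof: See Appendix B.

We call $\theta$ *regular* if $F(\theta)\neq0$. Regular parameters form an open set of full measure.

### 4.2 Thompson Sampling

The policy is that of Jain et al. (2024), with exact posterior sampling. In round $t$ it draws $\tilde\theta_t$ from the posterior and plays $\big(p^*_{c_t}(\tilde\theta_t),x^*_{c_t}(\tilde\theta_t)\big)$.

### 4.3 Theoretical Guarantees

In the next two theorems, $\theta_0$ is a regular interior point of $\Theta$ and $U$ is any sufficiently small ball centered at $\theta_0$. Spare bases and cores are evaluated at $\theta_0$. Rates are as $T\to\infty$, with constants depending on the model and on $U$.

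**Theorem 3.**

1. *If $\mathcal C$ has a spare basis for every product, then TS has $\mathrm{Reg}_T(U)=O(\log T)$ and every policy has $\mathrm{Reg}_T(U)=\Omega(\log T)$.*
2. *Otherwise, TS has $\mathrm{Reg}_T(U)=O(\sqrt T)$ and every policy has $\mathrm{Reg}_T(U)=\Omega(\sqrt T)$.*

Proof: See Appendices C–E.

The optimal promotions are constant on $U$, so the lower bounds apply to a retailer who is told them.

The next result locates the cost. Define the cumulative pricing error of product $i$ in context $c$ as
$$L_{ic}(T)=\mathbb E\Big[\mathbf 1\{\theta\in U\}\sum_{t\le T:\,c_t=c}\big(p_{it}-p^*_{ic}(\theta)\big)^2\Big].$$

**Theorem 4.** *If $c\in S_i$, then TS has $L_{ic}(T)=O(\log^2T)$. If $c\notin S_i$, then every policy satisfies*
$$L_{ic}(T)\,\big(1+\mathrm{Reg}_T(U)\big)=\Omega(T),$$
*and TS has $L_{ic}(T)=\Theta(\sqrt T)$.*

Proof: See Appendices D and E.

Thus every rate-optimal policy must deviate from the optimal price in every product–segment pair outside the cores. TS confines its deviations to those pairs, up to $O(\log^2T)$.

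The criterion also governs the unlocalized Bayesian regret.

**Corollary 1.** *If, at almost every $\theta\in\Theta$, the set $\mathcal C$ has a spare basis for every product, then TS has $\mathrm{Reg}_T(\Theta)=O(T^{1/2-\zeta})$ for some $\zeta>0$. Otherwise every policy has $\mathrm{Reg}_T(\Theta)=\Omega(\sqrt T)$.*

Proof: See Appendix D.

**Remark.** The first bound cannot in general be made logarithmic. Appendix E gives an instance in which parameters near $\{F=0\}$ force regret $\Omega(T^{1/4})$. This is why we localize.

## 5 Examples

### 5.1 Orthogonal Segments and Segments in General Position

If the contexts are linearly independent, every core is empty and the optimal rate is $\Theta(\sqrt T)$. This covers the homogeneous and OrthogonalGroups settings of Jain et al. (2024).

Now suppose that there are $N$ contexts, any $d$ of them independent, and that product $i$ is promoted in $N_i$ of them. A spare basis exists exactly when $(N_i-d)_++(N-N_i-d)_+\ge d$. Regret is therefore logarithmic if and only if
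$$N\ \ge\ 2d+\min\{d,\ N_i,\ N-N_i\}\qquad\text{for every }i.$$
With fewer than $2d$ segments the rate is $\sqrt T$, and with at least $3d$ it is $\log T$. In between, the promotions decide.

### 5.2 Stores and Seasons

Let there be $m\ge2$ stores and $n\ge2$ recurring seasons. Each context is a store indicator plus a season indicator, and all $mn$ combinations occur.

**Proposition 1.** *Suppose a product is promoted in all seasons in exactly $k$ stores, and nowhere else.*

1. *If $k\in\{0,m\}$, it has a spare basis if and only if $(m-2)(n-2)\ge2$.*
2. *If $k\in\{1,m-1\}$, it has no spare basis.*
3. *If $2\le k\le m-2$, it has a spare basis if and only if $(m-3)(n-2)\ge3$.*

Proof: See Appendix F.

One exceptional store therefore forces $\sqrt T$ regret in a chain of any size. With two brands and one display, each pattern occurs on an open set of parameters: give the intended brand in each store a promotion effect near one, and the other brand a sufficiently small effect. Taking $m=5$ and $n=4$ gives the table in the introduction.

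## 6 General Context Distributions

The definition of a spare basis applies unchanged to an infinite set.

**Theorem 5.** *Let contexts be i.i.d. with arbitrary compact support $\mathcal C$. For almost every $\theta_0\in\Theta$ and every sufficiently small ball $U$ centered at $\theta_0$:*

1. *If $\mathcal C$ has a spare basis for every product, TS has $\mathrm{Reg}_T(U)=O(\log^2T)$.*
2. *Otherwise every policy has $\mathrm{Reg}_T(U)=\Omega(\sqrt T)$, and TS has $\mathrm{Reg}_T(U)=O(\sqrt T\log T)$.*

Proof: See Appendix G.

No margin or density condition is imposed on the contexts. If $\mathcal C$ has no isolated points, a spare basis always exists, because any basis can be perturbed away from the other two. In particular, TS has local regret $O(\log^2T)$ under the WeightedAverages and Box distributions of Jain et al. (2024).

## 7 Conclusion

Whether personalized prices are cheap to learn depends on the linear dependencies among the contexts and on where each product is promoted. The spare basis criterion captures this dependence exactly, and Thompson Sampling adapts to it.

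Our results concern the dependence on $T$. The constants can be large, particularly near irregular parameters, and we have not optimized them in $d$, $K$ or $\kappa$. The fast rates rely on the logit specification being correct, and we do not analyze Laplace or Langevin approximations. We also leave open whether $\log^2T$ can be replaced by $\log T$ in Theorems 4 and 5.

# Appendix

The symbols $C$, $\lesssim$ and $\asymp$ involve constants that do not depend on $t$ or $T$. We take $T\ge3$. Since $\mathcal D\neq\emptyset$, we can fix $w\in\mathbb R^d$ with $w(c)>0$ on $\mathcal C$.

## A Proof of Theorem 1

We use the following theorem of Ax (1971). *If $f_1,\dots,f_N\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(s,f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ has transcendence degree at least $N$ over $\mathbb C(s)$.*

Perturb $w$ so that the positive numbers $w(c)$ are distinct. Take $\beta_j=w$ and $\gamma_j=0$ for all $j$. Take $\alpha_i=(m_i+s)w$, and $\alpha_j=-\tau w$ for $j\ne i$. By (1), $y=w(c)V_c$ solves
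$$ye^y=e^{sw(c)-1}+\sum_{j\ne i}e^{-(\tau+m_j)w(c)-1}.$$
As $\tau\to\infty$, the price $p_{ic}$ therefore tends to $m_i+(1+y_c(s))/w(c)$, where the positive analytic function $y_c$ is defined on $\mathbb R$ by
$$y_c(s)+\log y_c(s)=sw(c)-1.\tag{3}$$
If the function in the theorem vanished identically, the $y_c$ would be algebraically dependent. We show that they are not.

Put $f_c=\log y_c-\log y_c(0)$, and suppose $\sum_ck_cf_c=0$ as power series. The identity extends to $\mathbb R$, so by (3) the function $s\sum_ck_cw(c)-\sum_ck_cy_c(s)$ is constant. As $s\to-\infty$ we have $y_c(s)\sim e^{sw(c)-1}\to0$. Hence $\sum_ck_cw(c)=0$ and $\sum_ck_cy_c\equiv0$. The decay rates $w(c)$ are distinct, so every $k_c$ is zero.

Ax's theorem now applies. By (3), its field equals $\mathbb C(s,(y_c)_c)$. The $|\mathcal C|$ functions $y_c$ are therefore algebraically independent. ∎

## B Proof of Theorem 2

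The equations for an invisible direction separate by product. Fix $i$ and an assignment $\xi$, and for now let $S^j=\{c\in S:\xi_{c,i}=j\}$. With indeterminates $z=(z_c)_{c\in\mathcal C}$, define linear forms in $h=(a,b,g)$ by
$$A_ch=a(c)+\xi_{c,i}\,g(c)-z_cb(c),\qquad \ell_ch=b(c).$$
Call $S$ *pinned* if every $\ell_c$ with $c\in S$ lies in the span of $\{A_f:f\in S\}$ over the field $\mathbb R(z)$.

**Step 1: $S$ is pinned if and only if it has a spare basis.** The forms $A_c$, $c\in S$, depend only on three restrictions: $a$ on $\operatorname{span}S^0$, $a+g$ on $\operatorname{span}S^1$, and $b$ on $\operatorname{span}S$. If all the forms and the third restriction vanish, so do the first two restrictions. Thus $S$ is pinned exactly when the matrix of the forms, in these coordinates, has full column rank.

By Laplace expansion, a minor using all the columns equals
$$\sum\pm\det(B^0)\det(B^1)\det(B)\prod_{c\in B}z_c .$$
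The sum is over partitions of the selected rows into $B^0\subseteq S^0$, $B^1\subseteq S^1$ and $B$, whose sizes are the dimensions of the three spans. The set $B$ determines the partition, so no terms cancel. Hence some minor is nonzero exactly when three disjoint bases exist.

**Step 2: the core.** Let $S^\circ$ be the set of $c$ such that $\ell_c$ lies in the span of all the $A_f$. It contains every pinned set.

Suppose that $\sum_c\lambda_c(z)A_c$ does not depend on $z$. Differentiating in $z_f$ gives
$$\lambda_f\ell_f=\sum_c(\partial_{z_f}\lambda_c)A_c,$$
so $\lambda_f=0$ for every $f\notin S^\circ$. Applied to a representation of $\ell_c$ with $c\in S^\circ$, this shows that $S^\circ$ is pinned. By Step 1, $S^\circ$ is the core and has a spare basis.

Applied to a representation of zero, the same observation shows that the forms $A_f$, $f\notin S^\circ$, are independent. Consequently,
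$$\text{at most }3d\text{ contexts lie outside the core.}\tag{4}$$

**Step 3: substituting the optimal prices.** Let $F$ be the product of the following finitely many analytic functions.

- $V_c(\theta,x)-V_c(\theta,x')$, for every $c$ and $x\ne x'$. This is not identically zero: if $x_j\neq x'_j$, take $\gamma_j=w$ and all other $\gamma$'s zero.
- $Q\big((p_{ic}(\theta,\xi_c))_c\big)$, for every $i$, every $\xi$, and every minor $Q\not\equiv0$ of the matrix with rows $(A_c,\ell_c)_{c\in\mathcal C}$. This is not identically zero by Theorem 1.

Since $\mathcal D$ is connected, $F\not\equiv0$. If $F(\theta)\ne0$, the optimal promotions are unique. Moreover, every submatrix has the same rank at the optimal prices as over $\mathbb R(z)$. Steps 1 and 2 then give the theorem. ∎

**A quantitative form.** Let $\Theta_\sigma=\{\theta\in\Theta:|F(\theta)|\ge\sigma\}$ for $0<\sigma\le1$. Every factor of $F$ is bounded on $\Theta$, so each has modulus $\gtrsim\sigma$ on $\Theta_\sigma$. Write $A_{ic}h$ for the $i$th entry of $\Phi_c(p_c^*,x_c^*)h$. Cramer's rule gives, uniformly in $\sigma$ and $\theta\in\Theta_\sigma$,
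$$V_c^*-V_c(\theta,x)\gtrsim\sigma\quad(x\ne x_c^*),\qquad\max_{c\in S_i}|b_i(c)|\lesssim\sigma^{-1}\max_{c\in S_i}|A_{ic}h|.\tag{5}$$

## C Properties of Profit and of Thompson Sampling

This appendix applies to any compact $\mathcal C$.

Put $y_i=\beta_i(c)(p_i-p_{ic}(\theta,x))$. Equation (1) gives $V=\sum_ie^{u_i+y_i}/\beta_i(c)$ and $p_i-m_i-V=(1+y_i)/\beta_i(c)$. Therefore
$$V_c(\theta,x)-R_{\theta,c}(p,x)=\sum_i\frac{\mu_i}{\beta_i(c)}\big(e^{y_i}-1-y_i\big).$$
By compactness, for every policy,
$$r_t\asymp\big[V^*_{c_t}(\theta)-V_{c_t}(\theta,x_t)\big]+|p_t-p_{c_t}(\theta,x_t)|^2.\tag{6}$$

Write $\Phi_t=\Phi_{c_t}(p_t,x_t)$. Let $\mathcal F_t$ contain the whole context sequence and the actions and purchases before round $t$. Under TS, $\theta$ and $\tilde\theta_t$ are i.i.d. given $\mathcal F_t$. Let $h_t=\tilde\theta_t-\theta$, with price components $b_{it}$, and define
$$Y_t=|\Phi_th_t|,\qquad Y_t'=\big|\Phi_{c_t}\big(p^*_{c_t}(\theta),x^*_{c_t}(\theta)\big)h_t\big|,\qquad Z_t^2=|h_t|^2+\sum_{s<t}|\Phi_sh_t|^2.$$
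By symmetry, $Y_t$ and $Y'_t$ have the same law. Profit is Lipschitz in the utility vector, and each of the two actions is optimal for its own parameter. Hence
$$r_t+|V^*_{c_t}(\tilde\theta_t)-V^*_{c_t}(\theta)|\lesssim Y_t+Y_t'.\tag{7}$$
Together with (1), this gives, for $c=c_t$,
$$p_{it}-p^*_{ic}(\theta)=-\frac{b_{it}(c)}{\beta_i(c)\tilde\beta_{it}(c)}+O(Y_t+Y_t').\tag{8}$$

**Lemma 1.** *$\mathbb P(Z_t>z\mid\mathcal F_t)\le Ce^{-z^2/C}$. In particular, $\mathbb E[Z_t^2\mid\mathcal F_t]\lesssim1$, and $\max_{t\le T}Z_t^2\lesssim\log T$ with probability at least $1-1/T$.*

*Proof.* Let $G=I+\sum_{s<t}\Phi_s^\top\Phi_s$, and let $\mathcal L$ be the negative log-likelihood. Each round contributes $\Phi_s^\top(\operatorname{diag}\mu-\mu\mu^\top)\Phi_s$ to $\nabla^2\mathcal L$. On $\Theta$,
$$\operatorname{diag}\mu-\mu\mu^\top\succeq\Big(1-\sum_i\mu_i\Big)\operatorname{diag}\mu\succeq I/C.$$
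The posterior density is within constant factors of the density proportional to $\mathbf 1_\Theta e^{-\mathcal L(\theta)-|\theta|^2/2}$, whose potential has Hessian $\succeq G/C$.

By the Brascamp–Lieb (1976) inequality, a law on a convex set with this Hessian bound has covariance $\preceq CG^{-1}$. The same holds for all its exponential tilts. Each centered coordinate of $G^{1/2}\theta$ is therefore sub-Gaussian with a constant parameter. These tail bounds transfer to the posterior. Apply them to $\theta$ and $\tilde\theta_t$, and note that $Z_t=|G^{1/2}h_t|$. ∎

**Lemma 2.** *$\mathbb E\sum_{t\le T}(Y_t^2+Y_t'^2+r_t^2)\lesssim\log^2T$. Also, uniformly in $0<\eta\le1$,*
$$\mathbb E\,\#\{t\le T:r_t\ge\eta\}\lesssim\eta^{-4}\log T.$$

*Proof.* Let $\lambda=\log T$ and work on the event $\max_tZ_t^2\lesssim\lambda$. Its complement contributes $O(1)$.

For any set $J$ of rounds, put $W_t=\lambda I+\sum_{s\in J,s<t}\Phi_s^\top\Phi_s$ and $\rho_t=\|\Phi_tW_t^{-1/2}\|^2\lesssim1$. Since $h_t^\top W_th_t\lesssim\lambda$, we have $Y_t^2\lesssim\lambda\rho_t$. Each $t\in J$ multiplies $\det W_t$ by at least $1+\rho_t$. The total multiplicative growth is at most $(1+C|J|/\lambda)^{3dK}$. Thus
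$$\sum_{t\in J}Y_t^2\lesssim\lambda\log(1+|J|/\lambda)\lesssim\sqrt{\lambda|J|}.$$
Taking all rounds gives $\sum_tY_t^2\lesssim\log^2T$. Taking $J=\{t:Y_t\ge\eta\}$ gives $|J|\lesssim\eta^{-4}\lambda$. Both bounds hold in expectation for $Y'_t$ by symmetry, and then for $r_t$ by (7). ∎

## D Upper Bounds in Theorems 3 and 4, and Corollary 1

### D.1 Learning on the Core

Let $\theta\in\Theta_\sigma$ and $0<\epsilon\le\epsilon_0\sigma$, where $\epsilon_0$ is a small model constant. Call round $t$ *good* if $x_t=x^*_{c_t}(\theta)$ and $|p_t-p^*_{c_t}(\theta)|\le\epsilon$. Call it *settled* if it is good and every context has had at least $\nu t/2$ earlier good rounds.

By (5) and (6), a round that is not good has regret $\gtrsim\epsilon^2$. Let $M$ be the number of such rounds up to $T$. A good round is unsettled only if $\min_cn_c(t)<\nu t$ or $t<2(M+1)/\nu$. By (2) and Lemma 2,
$$\mathbb E\big[\mathbf 1\{\theta\in\Theta_\sigma\}\,\#\{\text{unsettled }t\le T\}\big]\lesssim\epsilon^{-8}\log T.\tag{9}$$

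Consider a settled round $t$ and a product with nonempty core. Let $c$ attain $M_i=\max_{c\in S_i}|A_{ic}h_t|$. In each earlier good round $s$ with context $c$, the $i$th entry of $\Phi_sh_t$ differs from $A_{ic}h_t$ by at most $\epsilon|b_{it}(c)|$. By (5) and the choice of $\epsilon_0$, this is at most $M_i/2$. Hence $Z_t^2\ge\nu tM_i^2/8$. Using (5) again,
$$|A_{ic}h_t|^2+b_{it}(c)^2\lesssim\sigma^{-2}Z_t^2/t\qquad\text{for all }c\in S_i.\tag{10}$$

Suppose every core equals $\mathcal C$. In a settled round, (10) bounds $Y_t^2$ and $Y_t'^2$ by $C\sigma^{-2}Z_t^2/t$. Then (6) and (8) give $r_t\lesssim\sigma^{-2}Z_t^2/t$. With $\epsilon=\epsilon_0\sigma$, Lemma 1 and (9) yield
$$\mathrm{Reg}_T\big(\{\theta\in\Theta_\sigma:\text{all cores equal }\mathcal C\}\big)\lesssim\sigma^{-8}\log T.\tag{11}$$
A small ball around a regular point lies in some $\Theta_\sigma$ and has constant cores. This proves the upper bound in Theorem 3(1).

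For arbitrary cores and $c_t=c\in S_i$, equations (8) and (10) give
$$(p_{it}-p^*_{ic})^2\lesssim\sigma^{-2}Z_t^2/t+Y_t^2+Y_t'^2$$
in settled rounds. Lemmas 1 and 2 and (9) give $L_{ic}(T)=O(\log^2T)$.

### D.2 The $O(\sqrt T)$ Bound

Let $(p_c^0,x_c^0)$ be optimal at $\theta_0$. Fix $\sigma<\min\{1,|F(\theta_0)|\}$ and a small $\epsilon\le\epsilon_0\sigma$. Choose $U\subset\Theta_\sigma$ so that on $U$ the optimal promotions are $x_c^0$ and the optimal prices are within $\epsilon$ of $p^0_c$. Let
$$\mathcal N_c=\{(p,x_c^0):|p-p_c^0|\le2\epsilon\}.$$

Among the rounds before $t$, consider those with context $c$ and action in $\mathcal N_c$. Let $k$ be their number and $\bar p$ their mean price. Let $J_{ic}(t)=\sum_s(p_{is}-\bar p_i)^2$ over these rounds, with $J_{ic}(t)=0$ if $k=0$.

Now take $c=c_t$. Let $\mathcal E_t$ be the event that $k\ge\nu t/2$ and that the optimal actions at $c$ of both $\theta$ and $\tilde\theta_t$ lie in $\mathcal N_c$. It holds whenever $\theta\in U$ and $t$ is settled. On $\mathcal E_t$, the variance decomposition gives
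$$Z_t^2\ge|h_t|^2+k\,|\Phi_c(\bar p,x_c^0)h_t|^2+\sum_iJ_{ic}(t)\,b_{it}(c)^2.\tag{12}$$

Put $\delta=p_t-p^*_c(\theta)$ and $b=(b_{it}(c))_i$. On $\mathcal E_t$, (12) and (8) give, with constants independent of $\epsilon$,
$$Y_t+Y_t'\lesssim Z_t/\sqrt t+\epsilon|b|,\qquad|b|\lesssim|\delta|+Y_t+Y_t'.$$
For small $\epsilon$, it follows that $Y_t+Y'_t\lesssim Z_t/\sqrt t+\epsilon|\delta|$. Using (8), (12) and $1+J_{ic}(t)\lesssim t$,
$$\delta_i^2\lesssim\frac{Z_t^2}{1+J_{ic}(t)}+\epsilon^2|\delta|^2.$$
Let $q_t=\max_i\mathbb E[\delta_i^2\mathbf 1_{\mathcal E_t}\mid\mathcal F_t]$, and let $i$ attain the maximum. Take conditional expectations and absorb the last term, which is possible for small $\epsilon$. We obtain
$$q_t\lesssim\frac1{1+J_{ic}(t)}.\tag{13}$$

If $k\ge1$, an action in $\mathcal N_c$ increases $J_{ic}$ by $\frac k{k+1}(p_{it}-\bar p_i)^2$. Also $\delta_i^2\le2(p_{it}-\bar p_i)^2+2(p_{ic}^*(\theta)-\bar p_i)^2$. The event $\mathcal E_t$ is symmetric in $\theta$ and $\tilde\theta_t$, so
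$$q_t\le8\,\mathbb E[J_{ic}(t+1)-J_{ic}(t)\mid\mathcal F_t].\tag{14}$$

Use (13) when $J_{ic}(t)>\sqrt T$ and (14) otherwise. Each $J_{ic}$ is nondecreasing with bounded increments, so its increments while $J_{ic}\le\sqrt T$ total $O(\sqrt T)$. Hence $\mathbb E\sum_tq_t\lesssim\sqrt T$. By (6) and (9), $\mathrm{Reg}_T(U)=O(\sqrt T)$.

On $U$ we have $|p_t-p^*_{c_t}|^2\lesssim r_t$, so also $L_{ic}(T)=O(\sqrt T)$.

### D.3 Proof of Corollary 1

By Weierstrass preparation, near each zero $|F|$ is comparable to the modulus of a monic polynomial in one suitably chosen coordinate. A monic polynomial of degree $k$ has modulus below $\sigma$ on a set of length $O(\sigma^{1/k})$. Compactness therefore gives $\mathbb P(\theta\notin\Theta_\sigma)\lesssim\sigma^{\zeta'}$ for some $\zeta'>0$.

In the first case of the corollary, (11), Lemma 2 and Cauchy–Schwarz give
$$\mathrm{Reg}_T(\Theta)\lesssim\sigma^{-8}\log T+\sqrt{T\sigma^{\zeta'}}\log T.$$
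Take $\sigma=T^{-1/32}$. In the second case, the criterion fails at some regular interior point, and Theorem 3(2) applies. ∎

## E Lower Bounds in Theorems 3 and 4

Take $U\subset\Theta_\sigma$ with constant optimal promotions. By (5) and (6), on $U$,
$$|p_t-p_{c_t}^*|^2+\mathbf 1\{x_t\ne x^*_{c_t}\}\lesssim r_t.\tag{15}$$
Let $\rho$ be a probability density that is the square of a smooth function compactly supported in $U$. The prior dominates a constant multiple of $\rho$, so it suffices to prove the bounds under $\rho$. We first condition on the context sequence.

Let $v(\theta)$ be a smooth vector field on $U$. Let $f$ be the joint density of $\theta$ and the history through the action of round $t$. Then
$$\Sigma:=\frac{\operatorname{div}_\theta(vf)}f=\frac{\operatorname{div}(v\rho)}\rho+\sum_{s<t}v\cdot\nabla_\theta\log\mathbb P_\theta(\text{choice in round }s\mid c_s,p_s,x_s).$$
Given $\theta$, the summands are martingale differences with conditional variances at most $|\Phi_sv|^2$. For $c=c_t$, integration by parts gives $\mathbb E_\rho[(p_{it}-p^*_{ic})\Sigma]=\mathbb E_\rho[v\cdot\nabla p^*_{ic}]$. By Cauchy–Schwarz,
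$$\mathbb E_\rho(p_{it}-p^*_{ic})^2\ge\frac{(\mathbb E_\rho[v\cdot\nabla p_{ic}^*])^2}{I_\rho+\sum_{s<t}\mathbb E_\rho|\Phi_sv|^2},\qquad I_\rho=\int\frac{\operatorname{div}(v\rho)^2}\rho<\infty.\tag{16}$$

**The logarithmic bound.** Let $v$ be the constant field that moves $\alpha_1$ in direction $w$. By (1), $v\cdot\nabla p^*_{1c}>0$ for every $c$. Equations (15) and (16) give $\mathbb E_\rho r_t\gtrsim1/t$. Summing gives $\Omega(\log T)$.

**Outside the core.** Let $c\notin S_i$. By Theorem 2, there is an invisible direction $h$ at $\theta_0$, supported on product $i$, with $b_i(c)=1$. Let $v(\theta)$ be the orthogonal projection of $h$ onto the invisible directions at $\theta$. It is smooth because the defining matrix has constant rank on $U$. For small $U$, its component $b_i(c)$ is at least $1/2$.

By the envelope theorem, $v\cdot\nabla V_c^*=0$. Hence $v\cdot\nabla p_{ic}^*=-b_i(c)/\beta_i(c)^2$ is negative and bounded away from zero. Invisibility and (15) give
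$$|\Phi_sv|^2\lesssim r_s.\tag{17}$$

Let $L$ and $\mathcal R$ be the expected pricing error of $(i,c)$ and the expected total regret under $\rho$, given the contexts. Summing (16) over rounds with context $c$ gives $L(1+\mathcal R)\gtrsim n_c(T)$. Averaging over contexts, Cauchy–Schwarz and (2) give, for large $T$,
$$\mathbb EL\,(1+\mathbb E\mathcal R)\gtrsim\big(\mathbb E\sqrt{n_c(T)}\big)^2\gtrsim T.$$

This is the product bound in Theorem 4. With Appendix D.2 it gives $L_{ic}=\Theta(\sqrt T)$ for TS. Since $L\lesssim\mathcal R$, it also gives $\mathrm{Reg}_T(U)\gtrsim\sqrt T$ for every policy. By Theorem 2(2), a context outside the core exists whenever $\mathcal C$ has no spare basis. This completes Theorems 3 and 4. ∎

**The instance in the Remark.** Take $K=d=1$, $m_1=0$, $\mathcal X=\{0\}$ and $\mathcal C=\{1,2\}$, which has a spare basis. With Lambert's function $W$, equation (1) gives
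$$2\beta(p_1^*-p_2^*)=1+2W(e^{\alpha-1})-W(e^{2\alpha-1}),$$
where subscripts denote contexts. The right side is positive at $\alpha=0$ and equals $\log(2/\alpha)+o(1)$ as $\alpha\to\infty$. It therefore vanishes at some $\alpha_0$.

Let $\Theta$ have an interior point with $\alpha=\alpha_0$. Center $\rho$ there and rescale it to width $T^{-1/4}$ in the $\alpha$ coordinate. Take $v=(p_1^*(\theta),1,0)$. Then
$$v\cdot\nabla p_1^*=-\beta^{-2},\qquad I_\rho\lesssim\sqrt T,\qquad|\Phi_sv|^2\lesssim r_s+T^{-1/2}.$$
As above, (16) gives $\mathbb E\mathcal R\,(\sqrt T+\mathbb E\mathcal R)\gtrsim T$, so $\mathbb E\mathcal R\gtrsim\sqrt T$. The prior dominates a constant multiple of $T^{-1/4}\rho$. Hence $\mathrm{Reg}_T(\Theta)\gtrsim T^{1/4}$.

## F Proof of Proposition 1

Identify the contexts with the edges of $K_{m,n}$. Independent sets of contexts are then forests. The promoting and non-promoting stores form one or two nonempty blocks, of sizes $m_j$. We need a spanning tree of $K_{m,n}$ that is disjoint from a spanning tree of each $K_{m_j,n}$.

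Suppose the first tree has $t_j$ edges in block $j$. It must reach every store and leave $m_j+n-1$ edges of that block unused. Hence
$$m_j\le t_j\le(m_j-1)(n-1),\qquad\sum_jt_j=m+n-1.\tag{18}$$

Conversely, suppose integers $t_j$ satisfy (18). Join every store to the first season, and attach $t_j-m_j$ of the other seasons to a store in block $j$. This gives a spanning tree $B$. Let $\hat B$ be a union of spanning trees of the blocks. Randomly permute the seasons and the stores within each block. By (18), every edge $e$ then satisfies $\mathbb P(e\in B)+\mathbb P(e\in\hat B)\le1$.

Let $r$ be linear rank and $\hat r(S)=r(S^0)+r(S^1)$. For every $S\subseteq\mathcal C$,
$$|\mathcal C\setminus S|\ge\mathbb E|B\setminus S|+\mathbb E|\hat B\setminus S|\ge[r(\mathcal C)-r(S)]+[\hat r(\mathcal C)-\hat r(S)].$$
By the matroid union theorem (Edmonds and Fulkerson, 1965), these inequalities are necessary and sufficient for matroids with rank functions $r$ and $\hat r$ to have disjoint bases.

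It remains to solve (18). With one block, it says $(m-2)(n-2)\ge2$. A block of size one violates it. With two blocks of size at least two, it requires $(m-2)(n-1)\ge m+n-1$, that is, $(m-3)(n-2)\ge3$. This forces $n\ge3$, so both intervals in (18) are nonempty and a solution exists. ∎

## G Proof of Theorem 5

### G.1 Removing a Null Set

Choose finite spanning sets $E_1\subseteq E_2\subseteq\cdots$ whose union is dense in $\mathcal C$. Almost every $\theta_0$ is interior to $\Theta$ and regular for every $E_n$. Sets $S^0,S^1$ are evaluated at $\theta_0$ unless stated otherwise.

The sets $\mathcal C^0$ and $\mathcal C^1$ are relatively open, so $E_n^j$ and $\mathcal C^j$ have the same span for large $n$. Small perturbations preserve independence and disjointness. Therefore, for all large $n$, $E_n$ has a spare basis for a given product if and only if $\mathcal C$ does.

We next control near-ties. Let $S$ be $\mathcal C$ with finitely many isolated points removed, possibly none. There are countably many such sets. Moving $\gamma_i$ in direction $w$ leaves $V_c(\theta,x)$ unchanged if $x_i=0$. If $x_i=1$, it increases $V_c(\theta,x)$ at a rate bounded below, uniformly in $c$ and on compact parameter sets.

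Along each such line, $\operatorname{span}S^1$ increases and $\operatorname{span}S^0$ decreases, so each changes at most $d$ times. By Fubini's theorem, for almost every $\theta_0$ both spans are locally constant along the line through $\theta_0$. There is then $\eta>0$ such that, for $c\in S$,
$$\Delta_i(\theta_0,c)>-2\eta\ \Rightarrow\ c\in\operatorname{span}S^1,\qquad\Delta_i(\theta_0,c)<2\eta\ \Rightarrow\ c\in\operatorname{span}S^0.$$
By uniform continuity, for small $U$, all $\theta\in U$ and all $c\in S$,
$$V_c^*(\theta)-V_c(\theta,x)\le\eta\quad\Longrightarrow\quad c\in\operatorname{span}S^{x_i}.\tag{19}$$
If $x_i$ is constant on $\mathcal X$, then (19) holds trivially.

### G.2 Upper Bound

Let $P_i^j$ be the orthogonal projection onto $\operatorname{span}\mathcal C^j$ for product $i$, and define the seminorm
$$|h|_*^2=\sum_i\big(|b_i|^2+|P_i^0a_i|^2+|P_i^1(a_i+g_i)|^2\big).$$
Fix a large $n$. By Theorem 2, a direction invisible on $E_n$ at $\theta_0$ has every $b_i=0$, and hence $|h|_*=0$. Thus
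$$|h|_*\lesssim M(h):=\max_{e\in E_n}|\Phi_e(p_e^0,x_e^0)h|,$$
where $(p_e^0,x_e^0)$ is optimal at $\theta_0$.

A context $c\in\mathcal C$ close to $e$ lies in the same sets $\mathcal C^j$ as $e$. Consequently,
$$|\Phi_c(p,x_e^0)h-\Phi_e(p_e^0,x_e^0)h|\lesssim(|c-e|+|p-p_e^0|)\,|h|_*.$$
By (6) and continuity, we can choose relative neighborhoods $O_e$ of the points $e$, the ball $U$, and $\eta'\in(0,\eta]$ with the following property. If $\theta\in U$, $c_s\in O_e$ and $r_s<\eta'$, then $x_s=x_e^0$ and the last difference, at $(c_s,p_s)$, is at most $M(h)/2$ for all $h$.

Each $O_e$ has positive probability, so the numbers of visits to these sets satisfy (2) by Hoeffding's inequality. The counting argument for (9) now applies. On $\{\theta\in U\}$, all but $O(\log T)$ rounds in expectation have $r_t<\eta'$ and are preceded by $\gtrsim t$ such rounds in every $O_e$. In these rounds $Z_t^2\gtrsim tM(h_t)^2$, and (19) with $S=\mathcal C$ gives
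$$Y_t+Y_t'\lesssim|h_t|_*\lesssim Z_t/\sqrt t.$$

If the promotion in such a round is optimal, (6) and (8) give $r_t\lesssim Z_t^2/t$. These rounds contribute $O(\log T)$.

Otherwise, (7) gives
$$\Gamma_t:=\min_{x\ne x'}|V_{c_t}(\theta,x)-V_{c_t}(\theta,x')|\le r_t\lesssim Z_t/\sqrt t.$$
Each difference in $\Gamma_t$ is monotone, with slope bounded away from zero, along one of the directions in G.1. The prior density is bounded and $c_t$ is independent of $\theta$, so $\mathbb P(\Gamma_t\le y)\lesssim y$. On the event of Lemma 1, we may take $y=C\sqrt{\log T/t}$. These rounds therefore contribute at most $O(1)+C\sum_t(\log T)/t=O(\log^2T)$.

### G.3 Lower Bound

Suppose $\mathcal C$ has no spare basis for product $i$. The spaces of product-$i$ directions invisible on $E_n$ at $\theta_0$ decrease with $n$, so they eventually equal a fixed space $H$. Consider the relatively open set
$$D=\{c\in\mathcal C:b(c)\ne0\text{ for some }(a,b,g)\in H\}.$$
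For large $n$, Theorem 2 shows that $D\cap E_n$ is the complement of the core of $E_n$. It is nonempty and, by (4), has at most $3d$ points. By density, $D$ is a nonempty finite set of isolated points. Each of them has positive probability.

Let $S=\mathcal C\setminus D$. Take $n$ so large that $D\subseteq E_n$ and that intersecting with $E_n$ does not reduce the spans of $S$, $S^0$ or $S^1$. Let $v=(a,b,g)$ be the field of Appendix E for the context set $E_n$ and a context $c\in D$.

For every $\theta$ in a small ball $U$, the component $b$ vanishes on the core $E_n\cap S$. Invisibility then gives $b\perp S$, $a\perp S^0$ and $a+g\perp S^1$. By (19), $\Phi_sv=0$ whenever $c_s\in S$ and $r_s\le\eta$. Since $\Phi_sv$ is bounded, (17) holds for contexts in $S$. It holds for contexts in $D$ as before.

The argument following (17), applied to the atom $c$, gives $\mathrm{Reg}_T(U)\gtrsim\sqrt T$. Finally, Lemma 2 and Cauchy–Schwarz bound the regret of TS by $O(\sqrt T\log T)$. ∎
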